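\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\cK}{\mathcal K}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The exact Jacobian rank of two layer neural networks\\ with polynomial activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of labels that a two layer neural network can control through its hidden weights is the rank of its Jacobian. Suppose there are $m$ hidden neurons and $n$ generic inputs in $\R^d$, and the activation is a polynomial whose nonconstant terms have degree set $S$. Counting bounds the rank by $\min\{md,n,\sum_{s\in S}\binom{s+d-1}{s}\}$, and Madden and Thrampoulidis stated that this bound is always attained. We show that it is not, and we determine the rank for every polynomial activation and all $m$, $n$, and $d$. The bound is missed by quadratic activations, which can lose about a quarter of it, and by $t^3$ and $t^4$ in the four sporadic cases of the Alexander-Hirschowitz theorem. Our main result is the matching lower bound in every other case. In particular, an activation of degree at least three with two or more nonconstant terms is never deficient. This extends the Alexander-Hirschowitz theorem from critical points of forms to critical points of polynomials with any prescribed set of degrees. We also treat inputs on a sphere and find the optimal degree condition for memorization.
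\end{abstract}

\section{Introduction}

The size of a machine learning model is usually reported as its number of parameters. But parameters are only useful if they move the predictions in independent directions, and an algebraic identity can make some of them redundant at every point of parameter space. The rank of the Jacobian detects this. It decides whether the linearized model can interpolate, whether the tangent kernel is invertible, and whether the attainable labels fill an open set. So it is worth knowing exactly when counting gives the right rank.

A two layer network with data $X\in\R^{d\times n}$, hidden weights $W\in\R^{d\times m}$, biases $b\in\R^m$, output weights $v\in\R^m$, and activation $\psi$ computes
\[
h(W,b,v,X)=\psi(X^TW+\mathbf 1_nb^T)v\in\R^n.
\]
Put $A=W^T$, $B=X^T$, and $\phi=\psi'$. If $b=0$ and $v$ has no zero entries, then the transposed Jacobian with respect to $W$ is, up to the order and scaling of its rows,
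\[
B^T\odot\phi(AB^T)\in\R^{md\times n},
\]
where $\odot$ is the Khatri-Rao product. A bias common to all neurons just translates $\phi$. For a nonzero polynomial $\phi(t)=\sum_kc_kt^k$, define
\[
S=\{k+1\mid c_k\ne0\},\qquad N_s=N_s(d)=\binom{s+d-1}{s},\qquad N_S=\sum_{s\in S}N_s.
\]
Theorems 4.2 and 4.3 of \citet{mt}, on which their memory capacity theorem is built, state that the generic rank is $\min\{md,n,N_S\}$.

This cannot be true in full. Let $\phi(t)=t$, and let $a_1,a_2$ be two rows of $A$. The rows of the Jacobian that belong to neuron $j$ span the evaluations of $x\mapsto\langle a_j,x\rangle\langle w,x\rangle$, $w\in\R^d$. Both neurons produce $\langle a_1,x\rangle\langle a_2,x\rangle$. So for $m=2$, $d=3$, and $n=6$ the rank is at most $5$, while the formula gives $6$. The purpose of this paper is to find every failure of the formula and to prove it everywhere else.

\subsection{Results}

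Call $(S,d,m)$ \emph{exceptional} if it appears in the following table, and define $\rho$ by the last column. For all other triples, put $\rho=\min\{md,N_S\}$.
\begin{center}
\begin{tabular}{cccc}
\toprule
$S$&$d$&$m$&$\rho$\\
\midrule
$\{2\}$&any&$2\le m\le d-1$&$md-\binom m2$\\[2pt]
$\{1,2\}$&any&$3\le m\le d$&$md-\binom{m-1}2$\\[2pt]
$\{4\}$&$3$&$5$&$14$\\
$\{4\}$&$4$&$9$&$34$\\
$\{4\}$&$5$&$14$&$69$\\
$\{3\}$&$5$&$7$&$34$\\
\bottomrule
\end{tabular}
\end{center}
In each row, $\rho<\min\{md,N_S\}$. We prove the following.
\begin{itemize}
\item Theorem~\ref{thm:main}: For every nonzero polynomial $\phi$ and all $m,n,d$, the generic rank and Kruskal rank of $B^T\odot\phi(AB^T)$ equal $\min\{n,\rho\}$.
\item Theorem~\ref{thm:threshold}: Training the hidden weights reaches an open set of labels on generic data if and only if $n\le\rho$.
\item Theorem~\ref{thm:sphere}: For inputs on the unit sphere, let $T$ consist of the largest even and the largest odd element of $S$. The rank is $\min\{md,n,N_T\}$ whenever $(T,d,m)$ is not exceptional.
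\item Theorem~\ref{thm:capacity}: With trainable biases and an activation of degree $K\ge3$, the memory capacity theorem of \citet{mt} holds under the degree condition $n\le\binom{K+d}{d}$. This is weaker than their condition and cannot be weakened further.
\end{itemize}

Theorem~\ref{thm:main} is our main contribution. Its core is Theorem~\ref{thm:flag}, which says that all Alexander-Hirschowitz exceptions of degree at least three disappear once a triangular set of monomials is deleted, and that no new ones appear.

The number $\rho$ also has a meaning outside of machine learning. By Lemma~\ref{lma:reduce} and the Jacobian criterion, it is the transcendence degree of the moments $\sum_{j=1}^ma_j^\alpha$, $|\alpha|\in S$, of $m$ equally weighted points in $\R^d$. For instance, for every $K\ge3$, the moments of orders $1,\ldots,K$ are algebraically independent if and only if there are at most $md$ of them.

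\subsection{Related work}

The proof of Theorem 4.2 in \citet{mt} expands a minor by the Cauchy-Binet formula and argues that the terms are linearly independent, because a monomial in $B$ determines the index set it came from. In fact, the monomial only determines the image of that set under their map $(i,\vec k)\mapsto\vec k+\e_i$, so terms can cancel. Their argument therefore does not establish the formula even where it is true. Their Appendix A, which follows \citet{zhang}, gives an independent argument. It covers non-polynomial analytic activations, which are thus unaffected, but for polynomials it gives only $\min\{md,n,d|S|\}$.

When $S$ has one element, the rank is given by the theorem of \citet{ah}. Hence the rows of our table with $|S|=1$ are classical, and the remaining row is an easy consequence of the first. \citet{ktb} brought this theorem to neural networks, and monomial activations remain the standard setting for algebraic work on the Jacobian; see, for example, \citet{graziani} and \citet{kohn}. Beyond monomials, \citet{smk} consider generic polynomial activations of large degree, and \citet{cqu} let every neuron have its own trainable polynomial. \citet{bo11} classify the exceptions when values are prescribed together with generic directional derivatives. We prescribe full gradients, no values, and an arbitrary set of degrees. We know of no earlier solution to this problem.

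We use the Alexander-Hirschowitz theorem as a black box, and we borrow two techniques. Lemma~\ref{lma:split} is a form of the differential Horace method of \citet{ah92}, and Section~\ref{sec:higher} follows the pattern of the induction presented by \citet{bo08}. Lemma~\ref{lma:chain} is a torus degeneration in the spirit of \citet{draisma}. For cubics, the induction of \citet{bo08} uses subspaces of codimension three. We use codimension two, where the equations can be solved by hand.

\subsection{Organization}

Section~\ref{sec:prelims} turns the rank into a question about critical points. Section~\ref{sec:single} proves Theorem~\ref{thm:flag}, and Section~\ref{sec:several} proves Theorem~\ref{thm:main}. Section~\ref{sec:apps} contains the applications, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelims}

We write $R_s=R_s(d)$ for the space of real forms of degree $s\ge1$ in $d$ variables, and $R_S=\bigoplus_{s\in S}R_s$. The standard basis vectors are $\e_j$, and $\partial_w$ is the derivative in direction $w$. The rank of a list of linear functionals is the dimension of its span. The Kruskal rank of a matrix is the largest $r$ such that any $r$ columns are independent. ``Generic'' means outside the zero set of a nonzero polynomial.

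\subsection{Generic rank}

A matrix that depends polynomially on parameters attains its largest rank generically. So one example bounds the generic rank from below, and finitely many such bounds hold simultaneously at generic parameters. We will use three more elementary facts.
\begin{itemize}
\item[(F1)] If finitely many functionals are limits, as $\tau\to0$, of elements of spaces $C_\tau$ with $\dim C_\tau\le r$, then their rank is at most $r$.
\item[(F2)] On a space $V$ of polynomials, the values at $u$ generic points have rank $\min\{u,\dim V\}$.
\item[(F3)] Euler's identity reads $\partial_af(a)=sf(a)$ for $f\in R_s$. So if $\cK\subset R_s$ is nonzero and $a$ is generic, then $a$ does not lie in $\{w\mid\partial_wf(a)=0\text{ for all }f\in\cK\}$.
\end{itemize}

\subsection{Critical points}

Let $V$ be a finite-dimensional space of polynomials on $\R^d$. Define $\rho(V,m)$ as the rank of
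\[
V\to(\R^d)^m:f\mapsto(\nabla f(a_1),\ldots,\nabla f(a_m))
\]
at generic points. We call $V$ \emph{regular} if $\rho(V,m)=\min\{md,\dim V\}$ for all $m$. Surjectivity survives the removal of a point and injectivity survives the addition of one. So it suffices to check the two \emph{threshold values} $m=\lfloor\dim V/d\rfloor$ and $m=\lceil\dim V/d\rceil$.

\begin{lemma}
\label{lma:reduce}
The generic rank and Kruskal rank of $B^T\odot\phi(AB^T)$ are $\min\{n,\rho(R_S,m)\}$.
\end{lemma}
\begin{proof}
For $z\in\R^d$, let $f_z(x)=\sum_{s\in S}c_{s-1}\langle z,x\rangle^s/s$. Let $a_1,\ldots,a_m$ be the rows of $A$. The column that belongs to a row $z$ of $B$ consists of the vectors $\phi(\langle a_j,z\rangle)z=\nabla f_z(a_j)$. The $f_z$ span $R_S$: applying a functional to $f_z$ gives a polynomial in $z$ whose coefficients are nonzero multiples of the values of the functional on monomials. Thus the possible columns span the image of the gradient map. For generic $A$, this bounds the rank by $r=\min\{n,\rho(R_S,m)\}$, and it shows that any given $r$ columns can be made independent. Hence generically every set of $r$ columns is independent.
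\end{proof}

\subsection{The Alexander-Hirschowitz theorem}

\begin{theorem}[\citealp{ah}; see also \citealp{bo08}]
\label{thm:ah}
Let $s\ge3$. Then $\rho(R_s,m)=\min\{md,N_s\}$ unless $(s,d,m)$ is one of
\[
(4,3,5),\quad(4,4,9),\quad(4,5,14),\quad(3,5,7).
\]
In these cases the kernel of the gradient map is spanned by a single form $F$. For $s=4$ it is the square of a nondegenerate quadratic form. For $s=3$ it is, in suitable coordinates, the $3\times3$ Hankel determinant.
\end{theorem}

We call these four spaces $R_s(d)$ \emph{sporadic} and write $m_0$ for the exceptional number of points. Put
\[
\kappa=N_s-(m_0-1)d,
\]
which equals $3,3,5,5$ in the order listed. In each case $0\le m_0d-N_s\le1$, and $\partial_wF$ is a nonzero polynomial for every $w\neq0$.

The space $R_1$ is regular. A quadratic form is critical at $m\le d$ independent points exactly when it descends to the quotient by their span. Hence
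\begin{equation}
\label{eq:quad}
\rho(R_2,m)=md-\binom m2\qquad(m\le d),
\end{equation}
and $\rho(R_2,m)=N_2$ for $m\ge d$.

Call a list of $u$ functionals \emph{good for $V$} if, for every $q\ge0$, the list together with the gradients at $q$ generic points has rank $\min\{u+qd,\dim V\}$. Equivalently, its common kernel $V'$ is regular and has codimension $\min\{u,\dim V\}$. Small perturbations of a good list are good. A good list for $V$ followed by a good list for $V'$ is good for $V$.

\begin{lemma}
\label{lma:partial}
Let $a\in\R^d$ be generic and let $U\subset\R^d$ be a generic subspace of dimension $u$. The functionals $\partial_wf(a)$, with $w$ in a basis of $U$, are good for $V$ if $V$ is regular, or if $V$ is sporadic and $1\le u<\kappa$.
\end{lemma}
\begin{proof}
Take the elements of $V$ that are critical at $q$ generic points. Their gradients at $a$ form a space $G$ of dimension $\rho(V,q+1)-\rho(V,q)$. A generic $U$ pairs with $G$ with rank $\min\{u,\dim G\}$. So the total rank is
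\[
\min\{\rho(V,q)+u,\ \rho(V,q+1)\}.
\]
This proves the regular case. In the sporadic case only two values of $q$ need attention. For $q=m_0$ the rank is $N_s$ because $u\ge1$. For $q=m_0-1$ it is $\min\{N_s-\kappa+u,N_s-1\}=qd+u$.
\end{proof}

\section{Results involving a single degree}
\label{sec:single}

For $s\ge3$, let $M_s(d)$ be the span of all monomials of degree $s$ other than
\[
x_j^{s-1}x_i,\qquad1\le i\le j\le d.
\]
Its dimension is $N_s(d)-\binom{d+1}2$. This section proves the following theorem.

\begin{theorem}
\label{thm:flag}
$M_s(d)$ is regular for all $s\ge3$ and $d\ge1$.
\end{theorem}

\subsection{Proof sketch}

First we explain why this space matters. If the neurons have very different sizes, each of them sees only one or two of the degrees in $S$. We can then fill the degrees one at a time, passing unused equations on to the next degree. Usually fewer than $d$ equations are passed on, and they are generic. Degree two is different. By Eq.~\eqref{eq:quad}, it needs $d$ points but uses only about half of their equations. The other $\binom d2$ equations are in special position, so Theorem~\ref{thm:ah} says nothing about them. Together with one more gradient, they degenerate to the equations of $M_s(d)$.

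We prove Theorem~\ref{thm:flag} by induction on $d$, starting from $M_s(1)=0$. Each step removes two variables if $s=3$ and one variable if $s\ge4$.

\subsection{Splitting along a subspace}

Write $d=e+c$ with $e,c\ge1$. Call the first $e$ variables $x$ and the last $c$ variables $y$. Then
\[
M_s(d)=M_s(e)\oplus V,
\]
where $V$ is spanned by the monomials of $M_s(d)$ that involve $y$. For $f\in V$, let $g(x)=\nabla_yf(x,0)\in\R^c$. Define $r(u,\epsilon,k)$ as the generic rank on $V$ of the following functionals:
\begin{itemize}
\item $g(a)$, at $u$ \emph{inner} points $a\in\R^e$;
\item $g(a)$ and $\nabla\langle z,g\rangle(a)$, at $\epsilon$ \emph{boundary} points $(a,z)\in\R^e\times\R^c$;
\item $\nabla f(a,z)$, at $k$ \emph{outer} points $(a,z)\in\R^e\times\R^c$.
\end{itemize}
By Euler's identity a boundary point contributes at most $d-1$. We say $r$ is \emph{maximal} if
\[
r(u,\epsilon,k)=\min\{uc+\epsilon(d-1)+kd,\ \dim V\}.
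\]

\begin{lemma}
\label{lma:split}
If $M_s(e)$ is regular and $m=u+\epsilon+k$, then
\[
\rho(M_s(d),m)\ge\min\{ue+\epsilon,\dim M_s(e)\}+r(u,\epsilon,k).
\]
\end{lemma}
\begin{proof}
For $\tau>0$, write the elements of $M_s(d)$ as $P=\tau^3f_0+f$, with $f_0\in M_s(e)$ and $f\in V$. We evaluate $\nabla P$ at three kinds of points.

At $(a,0)$, the gradient is $(\tau^3\nabla f_0(a),g(a))$. At $(a,z)$, it tends to $\nabla f(a,z)$ as $\tau\to0$. At $(a,\tau^2z)$,
\[
\nabla_yP\to g(a),\qquad\tau^{-2}\nabla_xP\to\nabla\langle z,g\rangle(a).
\]
Moreover, the operator $\langle x,\nabla_x\rangle-(s-1)\langle y,\nabla_y\rangle$ multiplies a monomial of $y$-degree $j$ by $s(1-j)$. Applied to $P$ and evaluated at $(a,\tau^2z)$, it gives $s\tau^3f_0(a)+O(\tau^4)$. So $f_0(a)$ is also a limit of combinations of the entries of that gradient.

By (F1), $\rho(M_s(d),m)$ is at least the rank of all these limits. Those on $f_0$ are $u$ gradients and $\epsilon$ values, whose generic rank is $\min\{ue+\epsilon,\dim M_s(e)\}$ by (F2). Those on $f$ have generic rank $r(u,\epsilon,k)$.
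\end{proof}

The counts $ue+\epsilon$ and $uc+\epsilon(d-1)+kd$ add up to $md$. Suppose $r$ is maximal, and the two counts are either both at most, or both at least, the dimensions of their spaces. Then the lemma gives $\rho(M_s(d),m)=\min\{md,\dim M_s(d)\}$. The condition on the counts is automatic for the \emph{standard choice}
\begin{equation}
\label{eq:standard}
\dim M_s(e)=ue+\epsilon,\qquad0\le\epsilon<e,\qquad k=m-u-\epsilon.
\end{equation}

\subsection{Cubics}

Let $s=3$ and $c=2$. The elements of $V$ are
\[
f=\sum_{i\le j}(\alpha_{ij}y_1+\beta_{ij}y_2)x_ix_j+y_1y_2\sum_i\ell_ix_i+\gamma y_1^2y_2,
\]
and $g=\sum_{i\le j}(\alpha_{ij},\beta_{ij})x_ix_j$. We regard $\alpha$ and $\beta$ as symmetric in their indices.

\begin{lemma}
\label{lma:cubic}
Let $k\ge1$ and $J=k+\epsilon\le e$. If $u=0$ or $J\ge3$, then $r(u,\epsilon,k)$ is maximal.
\end{lemma}
\begin{proof}
Use the points $(\e_j,(1,j))$, as outer points for $j\le k$ and as boundary points for $k<j\le J$. At an outer point, the derivatives in $x_j$, $y_1$, and $y_2$ are
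\[
2\alpha_{jj}+2j\beta_{jj}+j\ell_j,\qquad\alpha_{jj}+j\ell_j+2j\gamma,\qquad\beta_{jj}+\ell_j+\gamma.
\]
So the equations of the outer and boundary points are equivalent to
\begin{align*}
&\alpha_{jj}=0,\quad\beta_{jj}=\gamma,\quad\ell_j=-2\gamma,\quad\alpha_{ij}+j\beta_{ij}+j\ell_i=0\ \ (i\ne j)&&\text{for }j\le k,\\
&\alpha_{jj}=0,\quad\beta_{jj}=0,\quad\alpha_{ij}+j\beta_{ij}=0\ \ (i\ne j)&&\text{for }k<j\le J.
\end{align*}
For $i<j\le J$, the pair $(\alpha_{ij},\beta_{ij})$ appears in two equations, with independent coefficient vectors $(1,i)$ and $(1,j)$. For $j\le J<i$, it appears in one equation, which we solve for $\alpha_{ij}$. Thus all $kd+\epsilon(d-1)$ equations are independent. This settles the case $u=0$.

Now let $J\ge3$, and let $\cK$ be the solution space. We must show that the values of $g$ at $u$ generic points have rank $\min\{2u,\dim\cK\}$ on $\cK$. Setting one free variable to $1$ and the others to $0$ gives a basis of $\cK$. With $\nu_j=(-j,1)$, the corresponding functions $g$ are as follows.
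\begin{center}
\begin{tabular}{ll}
\toprule
free variable&$g$\\
\midrule
$\alpha_{ij}$ or $\beta_{ij}$, $i,j>J$&$x_ix_j(1,0)$ or $x_ix_j(0,1)$\\[2pt]
$\beta_{ij}$, $j\le J<i$&$x_ix_j\nu_j$\\[2pt]
$\ell_i$, $i>J$&$-x_i\sum_{j\le k}jx_j\,(1,0)$\\[2pt]
$\ell_i$, $k<i\le J$&$x_i\sum_{j\le k}\frac{j}{i-j}x_j\,\nu_i$\\[2pt]
$\gamma$&$x_1^2(0,1)$ plus other monomials in $x_1,\ldots,x_J$\\
\bottomrule
\end{tabular}
\end{center}
Substitute $x_i=t^{\omega_i}$, where $\omega_1$ is a large integer, $\omega_j=j$ for $2\le j\le J$, and $\omega_i=\omega_1+3^iJ$ for $i>J$. Order the basis by decreasing degree in $t$.

The list begins with the elements whose leading monomial is $x_ix_j$ or $x_ix_1$, with $i,j>J$. These monomials have distinct degrees in $t$. Each leads exactly two elements, and their leading coefficient vectors are independent. The remaining elements have strictly decreasing degrees, and their leading vectors are
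\[
(0,1),\quad\underbrace{\nu_J,\ldots,\nu_2}_{\text{repeated }e-J\text{ times}},\quad\nu_J,\ldots,\nu_{k+1}.
\]
Since $J\ge3$, neighbors in this sequence are independent. So the ordered list $g_1,g_2,\ldots$ has two properties: $\deg g_{2i}>\deg g_{2i+1}$, and the leading vectors of $g_{2i-1}$ and $g_{2i}$ are independent.

Suppose $2u\le\dim\cK$, and form the determinant of the values of $g_1,\ldots,g_{2u}$ at $t_1,\ldots,t_u$. Expand along the two rows of $t_1$. Only the columns $g_1,g_2$ reach degree $\deg g_1+\deg g_2$ in $t_1$. The coefficient of that power is a nonzero multiple of the same kind of determinant for $g_3,\ldots,g_{2u}$. By induction, the determinant is not identically zero. If $\dim\cK$ is odd, the same argument applies to the whole list, using at the last point a single coordinate in which the last element is nonzero. This gives the required rank for every $u$.
\end{proof}

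\begin{proof}[Proof of Theorem~\ref{thm:flag} for $s=3$]
We have $\dim M_3(d)=d(d^2-1)/6$, so the cases $d\le2$ are trivial. Let $d=e+2\ge3$, assume $M_3(e)$ is regular, and let $m$ be a threshold value.

If $6\nmid e$, the standard choice \eqref{eq:standard} gives the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$e$&$6t+1$&$6t+2$&$6t+3$&$6t+4$&$6t+5$\\
\hline
$\epsilon$&$0$&$3t+1$&$2t+1$&$3t+2$&$0$\\
$J=m-u$&$4t+1,\,4t+2$&$4t+2,\,4t+3$&$4t+3$&$4t+3,\,4t+4$&$4t+4$
\end{tabular}
\end{center}
For $e\ge3$ we have $\epsilon<J$ and $3\le J\le e$, so Lemmas~\ref{lma:split} and~\ref{lma:cubic} apply. For $e\le2$ we have $u=0$, and they apply to the smaller threshold value. The kernel left there has dimension $e\le2$, and one more generic point removes it. Indeed, if two nonzero forms $f_1,f_2$ of equal degree have proportional gradients everywhere, then Euler's identity shows that the ratio is $f_1/f_2$. Thus $\nabla(f_1/f_2)=0$, and the forms are dependent.

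If $e=6t$ with $t\ge1$, the threshold values are $6t^2+4t$ and $6t^2+4t+1$. For these take, respectively,
\[
(u,\epsilon,k)=(6t^2-1,\,4t,\,1)\quad\text{and}\quad(u,\epsilon,k)=(6t^2,\,0,\,4t+1).
\]
Both have $3\le J=4t+1\le e$, so $r$ is maximal. In the first case the two counts fall short of their dimensions by $t$ and $2t+1$. In the second they exceed them by the same amounts. Lemma~\ref{lma:split} completes the induction.
\end{proof}

\subsection{Degrees four and higher}
\label{sec:higher}

\begin{proof}[Proof of Theorem~\ref{thm:flag} for $s\ge4$]
Let $c=1$ and $e=d-1$, and assume $M_s(e)$ is regular. Let $m$ be a threshold value and make the standard choice \eqref{eq:standard}. We show that $k\ge0$ and that $r$ is maximal.

The space $V$ consists of the products $yp$, where $p\in R_{s-1}(d)$ is critical at $\e_d$. Let $H=\{y=0\}$. Off $H$, Euler's identity shows that $yp$ is critical exactly where $p$ is. Put $q=k+1$. Then we must show that the following functionals on $R_{s-1}(d)$ have rank $\min\{qd+\epsilon e+u,N_{s-1}(d)\}$: the gradients at $q$ points off $H$, the derivatives along $H$ at $\epsilon$ points of $H$, and the values at $u$ points of $H$.

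Any hyperplane and any point off it can be moved to $H$ and $\e_d$ by a linear map. Since $\epsilon\le d-2$, we may therefore choose the first $q+\epsilon$ points generically in $\R^d$, and then take $H$ generic among the hyperplanes through the $\epsilon$ points. It suffices to prove two claims.
\begin{itemize}
\item[(a)] The first two groups of functionals have rank $\min\{qd+\epsilon e,N_{s-1}(d)\}$.
\item[(b)] If $d\ge3$, then $q\ge1$ and $\rho(R_{s-2},q)=N_{s-2}(d)$.
\end{itemize}
Indeed, by (b), no nonzero form in the kernel of the first two groups is divisible by $y$. That kernel therefore restricts injectively to $H$, and (F2) handles the third group. If $d=2$, then $u=\epsilon=0$ and $k=m$, so (a) is enough.

Let $\delta=md-\dim M_s(d)$. Then $|\delta|\le e$, and counting gives
\begin{equation}
\label{eq:count}
qd+\epsilon e+u=N_{s-1}(d)+\delta.
\end{equation}

\emph{Proof of (b) for $s=4$.} By Eq.~\eqref{eq:quad}, we need $q\ge d$. Put $\mu_d=\dim M_4(d)/d=(d^2-1)(d+6)/24$. Then $m\ge\lfloor\mu_d\rfloor$ and $u=\lfloor\mu_{d-1}\rfloor$. For $d\ge11$,
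\[
\mu_d-\mu_{d-1}=(d^2+3d-2)/8\ge2d-3,
\]
so $q=m-u-\epsilon+1\ge d$. The remaining values are as follows.
\begin{center}
\begin{tabular}{c|cccccccc}
$d$&3&4&5&6&7&8&9&10\\
\hline
$\lfloor\mu_d\rfloor$&3&6&11&17&26&36&50&66\\
$u$&1&3&6&11&17&26&36&50\\
$\epsilon$&0&0&1&0&3&0&6&0\\
smallest $q$&3&4&5&7&7&11&9&17
\end{tabular}
\end{center}

\emph{Proof of (b) for $s\ge5$.} Since $N_{s-1}(d)=N_{s-2}(d)+N_{s-1}(e)$, Eq.~\eqref{eq:count} gives
\[
\Delta:=qd-N_{s-2}(d)=N_{s-1}(e)-u-\epsilon e+\delta.
\]
By Theorem~\ref{thm:ah}, it is enough that $\Delta\ge0$, and that $\Delta\ge2$ when $R_{s-2}(d)$ is sporadic.

If $e=2$, then $N_{s-1}(e)=s=2u+\epsilon+2$, so $\Delta\ge u-\epsilon\ge0$. The only sporadic case is $s=6$, where $u-\epsilon=2$. If $e\ge3$, then
\[
\frac{N_s(e)}e=\frac{s+e-1}{se}N_{s-1}(e)\le\frac7{15}N_{s-1}(e)
\quad\text{and}\quad
u=\frac{N_s(e)}e-\frac{e+1}2-\frac\epsilon e.
\]
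Also $\epsilon(e-1/e)-\delta<e^2$. Hence
\[
\Delta>\frac8{15}N_4(e)+\frac{e+1}2-e^2\ge1.
\]
The last inequality is an equality at $e=3$, and for $e\ge4$ it follows from $\frac8{15}N_4(e)\ge e^2$. Thus $\Delta\ge2$.

\emph{Proof of (a).} Suppose first that $u-\epsilon\ge d$. Then Eq.~\eqref{eq:count} gives $(q+\epsilon)d<N_{s-1}(d)$. By Theorem~\ref{thm:ah}, even the full gradients at the $q+\epsilon$ points are independent.

This covers every case with $d\ge4$ other than $(s,d)=(4,4)$. To see this, note that $u$ is nondecreasing in $s$ and that $u\ge2d-2$ suffices. For $d\ge6$ we have $u\ge\lfloor\mu_{d-1}\rfloor\ge2d-2$. For $d=5$ and $s\ge5$ we have $u\ge11$. For $d=4$ and $s\ge6$ we have $u\ge7$. For $(s,d)=(4,5)$ and $(5,4)$ we have $(u,\epsilon)=(6,1)$ and $(5,0)$.

What remains is $d\le3$ or $(s,d)=(4,4)$, and there $\epsilon\le1$. If $\epsilon=0$, the rank in (a) is $\rho(R_{s-1},q)$. If $\epsilon=1$, let $a$ be the point on $H$, and let $G$ be the space of gradients at $a$ of the forms that are critical at the other $q$ points. By (F3), either $G=0$ or $G\not\subset a^\perp$. The normal of $H$ is generic in $a^\perp$, so it lies in $G$ only if $G=\R^d$. Restricting $G$ to $H$ thus has rank $\min\{\dim G,e\}$, and the rank in (a) is
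\[
\min\{\rho(R_{s-1},q)+e,\ \rho(R_{s-1},q+1)\}.
\]
This proves (a) when $R_{s-1}(d)$ is regular. The only other case is $(s,d)=(5,3)$. There $m=5$, $u=\epsilon=1$, and $q=4$, so the rank is $14=qd+\epsilon e$.
\end{proof}

\section{Results involving several degrees}
\label{sec:several}

We now combine the degrees in $S=\{s_1<\cdots<s_L\}$. Section~\ref{sec:separate} separates them, Section~\ref{sec:pass} deals with those that are not regular, and Section~\ref{sec:rank} proves the main theorem.

\subsection{Separating the degrees}
\label{sec:separate}

A \emph{chain system} is a linear system in the unknowns $f_s\in R_s$, $s\in S$, built from two kinds of points. A point $a$ that is \emph{private} to $s_i$ imposes $\nabla f_{s_i}(a)=0$. A point $a$ that is \emph{shared} by $s_i$ and $s_{i+1}$ imposes $\nabla f_{s_i}(a)+\nabla f_{s_{i+1}}(a)=0$.

\begin{lemma}
\label{lma:chain}
Every chain system with $m$ points has rank at most $\rho(R_S,m)$.
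\end{lemma}
\begin{proof}
Write the elements of $R_S$ as $f=\sum_s\tau^{s^2}f_s$. Then
\[
\nabla f(\tau^{-\omega}a)=\tau^\omega\sum_{s\in S}\tau^{s^2-\omega s}\nabla f_s(a).
\]
For $\omega=2s_i$, the exponent $s^2-\omega s$ is smallest only at $s_i$. For $\omega=s_i+s_{i+1}$, it is smallest on $S$ exactly at $s_i$ and $s_{i+1}$. Choose $\omega$ for each point accordingly, divide by the lowest power of $\tau$, and apply (F1).
\end{proof}

\subsection{The equations left over by a deficient degree}
\label{sec:pass}

\begin{lemma}
\label{lma:quadratic}
Let $s\ge3$. There is a basis $a_1,\ldots,a_d$ of $\R^d$ with the following property. Given $f\in R_s$, the equations $\nabla f_2(a_j)+\nabla f(a_j)=0$ have at most one solution $f_2\in R_2$. They have one exactly when $f$ satisfies a list of $\binom d2$ linear conditions that is good for $R_s$.
\end{lemma}
\begin{proof}
The equations prescribe the linear map $\nabla f_2$ on a basis. They are solvable exactly when that map is symmetric, that is, when
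\begin{equation}
\label{eq:skew}
\partial_{a_i}f(a_j)-\partial_{a_j}f(a_i)=0\qquad(i<j).
\end{equation}
We degenerate this list twice. First let $a_j=\tau^{-j}z_j$ for a basis $z_1,\ldots,z_d$. The second term in Eq.~\eqref{eq:skew} then carries an extra factor $\tau^{(j-i)(s-2)}$. After rescaling, the list tends to $\partial_{z_i}f(z_j)$, $i<j$.

Next let $z_1=\e_1$ and $z_j=\e_{j-1}+\theta\e_j$ for $j\ge2$. For $\theta\ne0$, the vectors $z_1,\ldots,z_{j-1}$ and $\e_1,\ldots,\e_{j-1}$ have the same span. So the list is equivalent to $\partial_{\e_i}f(z_j)$, $i<j$. As $\theta\to0$, this tends to
\[
\partial_{\e_i}f(\e_j),\qquad1\le i\le j\le d-1.
\]
Together with the gradient at $\e_d$, these functionals are independent and their common kernel is $M_s(d)$. By Theorem~\ref{thm:flag}, the limiting list is good for $R_s$. Hence so is the list \eqref{eq:skew}, once $\theta$ and then $\tau$ are small enough.
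\end{proof}

\begin{lemma}
\label{lma:sporadic}
Let $R_s(d)$ be sporadic, let $s'\ne s$, and let $V\subset R_{s'}(d)$ be regular or sporadic. There are $m_0-1$ points private to $s$, and two points shared by $s$ and $s'$, with the following property. Given $f\in V$, their equations have at most one solution $f_s\in R_s$. They have one exactly when $f$ satisfies a list of $2d-\kappa$ linear conditions that is good for $V$.
\end{lemma}
\begin{proof}
Choose the private points generically. They leave a space $\cK\subset R_s$ of dimension $\kappa$. At a further generic point $a$, the gradients of $\cK$ form a space $G$ of dimension $\kappa-1$, and the kernel is spanned by the form $F$ of Theorem~\ref{thm:ah}. Let $a'$ be generic and put $\beta=\nabla F(a')\ne0$.

Share the points $a$ and $\tau a'$, and put $\theta=\tau^{s-s'}$. Since $\beta\ne0$, the solution $f_s$ is unique. It exists exactly when $(\nabla f(a),\nabla f(a'))$ lies in the $\kappa$-dimensional space
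\[
\Gamma_\theta=\{(\nabla p(a),\theta\nabla p(a'))\mid p\in\cK\}.
\]
As $\theta\to0$, this space tends to $G\oplus\R\beta$. With $U=G^\perp$, the limiting conditions are
\begin{equation}
\label{eq:two}
\partial_wf(a)=0\quad(w\in U),\qquad\partial_wf(a')=0\quad(w\in\beta^\perp).
\end{equation}
It suffices to make this list good for $V$.

For a generic tuple $(a,U,a',\beta)$, it is good by two applications of Lemma~\ref{lma:partial}. This includes sporadic $V$, since then $d=\kappa=5$ and $\dim U=1$. Regard $\beta$ as a linear functional, and let $\Omega$ be the open set of tuples such that
\[
\R a+\R a'+U\text{ is a direct sum},\qquad\beta(a)\ne0,\qquad\beta(a')\ne0,\qquad\beta|_U\ne0.
\]
Any two tuples in $\Omega$ differ by an invertible linear map and a rescaling of $a$ and $a'$. Indeed, after rescaling we can extend $a,a'$ by a basis of $U$, and then to a basis of $\R^d$, so that $\beta$ equals $1$ on every basis vector. Rescaling does not change the conditions \eqref{eq:two}, because $V$ consists of forms of one degree.

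Our tuple lies in $\Omega$. We have $a\notin U$ by (F3), and $1\le\dim U=d-\kappa+1\le d-2$, so the sum is direct for generic $a'$. The conditions on $\beta$ hold for generic $a'$, because $F$ and all $\partial_wF$ with $w\ne0$ are nonzero polynomials. Applying a suitable linear map to all $m_0+1$ points therefore makes the list \eqref{eq:two} good for $V$.
\end{proof}

\subsection{The generic rank}
\label{sec:rank}

\begin{theorem}
\label{thm:main}
Let $\phi(t)=\sum_kc_kt^k$ be a nonzero polynomial and let $S=\{k+1\mid c_k\ne0\}$. For generic $(A,B)\in\R^{m\times d}\times\R^{n\times d}$, the rank and Kruskal rank of $B^T\odot\phi(AB^T)$ are $\min\{n,\rho\}$. Here $\rho=\min\{md,N_S\}$ unless $(S,d,m)$ is exceptional, in which case $\rho$ is given by the table in the introduction.
\end{theorem}
\begin{proof}
By Lemma~\ref{lma:reduce}, we must show that $\rho(R_S,m)=\rho$. For $|S|=1$ this is Theorem~\ref{thm:ah} and the remarks after it. For $S=\{1,2\}$, subtracting the first gradient from the others gives $\rho(R_S,m)=d+\rho(R_2,m-1)$, which agrees with the table. For every other $S$, we show that $R_S$ is regular by building chain systems of rank $\min\{md,N_S\}$ and applying Lemma~\ref{lma:chain}.

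We proceed in stages $i=1,\ldots,L$. At stage $i$ we have placed $m_i$ points, and we maintain three properties:
\begin{itemize}
\item their equations are independent and involve only $f_{s_1},\ldots,f_{s_i}$;
\item a solution $(f_{s_1},\ldots,f_{s_i})$ is determined by $f_{s_i}$, which ranges over a nonzero space $E_i\subset R_{s_i}$;
\item either $E_i$ is regular or $E_i=R_{s_i}$.
\end{itemize}
Start with $m_1=0$ and $E_1=R_{s_1}$. For $i<L$, there are three cases.

\emph{Case 1: $E_i$ is regular.} Write $\dim E_i=qd+r$ with $0\le r<d$, and add $q$ generic points private to $s_i$. If $r=0$, they force $f_{s_i}=0$, and $E_{i+1}=R_{s_{i+1}}$.

If $r>0$, they leave a space $\cK$ of dimension $r$. Add a generic point $a$ shared with $s_{i+1}$. The gradient at $a$ is injective on $\cK$, and the orthogonal complement $U$ of its image has dimension $d-r$. So
\[
E_{i+1}=\{f\in R_{s_{i+1}}\mid\partial_wf(a)=0\text{ for all }w\in U\}.
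\]
By (F3), $a\notin U$. All such pairs $(a,U)$ differ by a linear change of coordinates, so Lemma~\ref{lma:partial} applies to ours. Since $r>0$, we have $s_i\ge2$, and so $R_{s_{i+1}}$ is regular or sporadic. In the sporadic case we need $d-r<\kappa$, which could fail only if $d=s_{i+1}=4$ and $r=1$. But $r\equiv\sum_{j\le i}N_{s_j}\pmod d$, and $N_1(4),N_2(4),N_3(4)$ are the even numbers $4,10,20$. Thus $E_{i+1}$ is regular of codimension $d-r$.

\emph{Case 2: $E_i=R_2$ is not regular.} Add the $d$ shared points of Lemma~\ref{lma:quadratic}. Then $E_{i+1}$ is regular of codimension $\binom d2$.

\emph{Case 3: $E_i$ is sporadic.} Add the $m_0+1$ points of Lemma~\ref{lma:sporadic}, with $V=R_{s_{i+1}}$. Then $E_{i+1}$ is regular of codimension $2d-\kappa$.

In each case the codimension is less than $N_{s_{i+1}}$, and
\[
\dim E_{i+1}=\dim E_i+N_{s_{i+1}}-(m_{i+1}-m_i)d.
\]
So the equations remain independent and the three properties persist.

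Suppose $E_L$ is regular. For $m\le m_L$, any $m$ of our points give rank $md$. For $m>m_L$, adding generic points private to $s_L$ gives rank $\min\{md,N_S\}$.

Otherwise $E_L=R_{s_L}$ is sporadic, since $s_L\ge3$. The last step was then Case 1 with $r=0$, so $E_{L-1}$ is regular and has dimension at least $d$. Return to stage $L-1$. One generic point private to $s_{L-1}$ and $m_0-1$ generic points private to $s_L$ keep the equations independent. This gives rank $md$ for $m\le m_{L-1}+m_0$. For $m=m_{L-1}+m_0+1+q$ with $q\ge0$, use instead the points of Lemma~\ref{lma:sporadic} with $s=s_L$ and $V=E_{L-1}$, followed by $q$ generic points private to $s_{L-1}$. The rank is
\[
m_{L-1}d+N_{s_L}+\min\{2d-\kappa+qd,\ \dim E_{L-1}\}=\min\{md,N_S\}.\qedhere
\]
\end{proof}

\section{Application to two layer networks}
\label{sec:apps}

Section~\ref{sec:threshold} turns the rank into an exact interpolation threshold and transfers it to normalized inputs. Section~\ref{sec:capacity} returns to memory capacity. We use Theorem 5.2 of \citet{mt}, which does not depend on their rank formula. In our setting it says that if a network of width $m$ is $C^1$ near a point where its Jacobian in the hidden parameters has rank $n$, then the network of width $2m$ is surjective.

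\subsection{Interpolation with the hidden weights}
\label{sec:threshold}

\begin{theorem}
\label{thm:threshold}
Let $\psi$ be a nonconstant polynomial, define $\rho$ from $\phi=\psi'$, and fix $v\in\R^m$ with no zero entries. If $n>\rho$, then the image of $h(\cdot,0,v,X)$ has measure zero for every $X$. If $n\le\rho$, then for generic $X$ the image has nonempty interior, and the network of width $2m$ with zero biases is surjective.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, the rank of the Jacobian never exceeds $\rho$, so the first claim follows from Sard's theorem. If $n\le\rho$ and $X$ is generic, the Jacobian has rank $n$ at some $W$. The map is open near that point, and the doubling theorem applies.
\end{proof}

Inputs are often normalized, as in the study of the tangent kernel by \citet{mz}. Such data are not generic in $\R^d$, but their rank reduces to Theorem~\ref{thm:main} for at most two degrees.

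\begin{theorem}
\label{thm:sphere}
Let $d\ge2$, and let $T$ consist of the largest even and the largest odd element of $S$, whichever exist. If $(T,d,m)$ is not exceptional, then $B^T\odot\phi(AB^T)$ has rank $\min\{md,n,N_T\}$ for generic $A$ and almost every $B$ with rows on the unit sphere.
\end{theorem}
\begin{proof}
The rows of the matrix are evaluations of the functions $z\mapsto\phi(\langle a_j,z\rangle)z_l$. On the sphere, these agree with
\[
\sum_{t\in T}\ \sum_{\substack{s\in S\\s\equiv t\ (2)}}c_{s-1}\langle a_j,z\rangle^{s-1}z_l\|z\|^{t-s}\in R_T.
\]
Restriction to the sphere is injective on $R_T$, as one sees by separating even and odd parts. So the functions span a space of the same dimension $D$ as these polynomials, and $D\le\min\{md,N_T\}$.

Replace every $a_j$ by $a_j/\tau$ and multiply the component of degree $t$ by $\tau^{t-1}$. As $\tau\to0$, only the terms with $s=t$ survive. They are the row functions of an activation with degree set $T$. By Theorem~\ref{thm:main} and (F1), $D\ge\min\{md,N_T\}$ for generic $A$. Finally, the sphere is connected and the functions are analytic, so evaluation at almost every $n$ points has rank $\min\{n,D\}$.
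\end{proof}

\subsection{The degree condition for memory capacity}
\label{sec:capacity}

Theorem 5.3 of \citet{mt} assumes $n\le N_S$ for polynomial activations. With trainable biases only the top degree matters, and Theorem~\ref{thm:ah} alone gives the optimal condition.

\begin{theorem}
\label{thm:capacity}
Suppose $\psi$ agrees near a point $\eta$ with a polynomial $p$ of degree $K\ge3$. If $m$ is even, $md\ge2n$, and $n\le\binom{K+d}d$, then $h(\cdot,\cdot,\cdot,X)$ is surjective for generic $X$. If $\psi=p$ and $n>\binom{K+d}d$, then it is not surjective for any $m$ or $X$.
\end{theorem}
\begin{proof}
Consider the network with activation $p$, width $m/2$, and $v=\mathbf 1$. Its derivatives in $(W,b)$ are the functions $p'(\langle w_j,x\rangle+b_j)$ times the coordinates of $(x,1)$. Scaling $(W,b)$ to infinity replaces $p$ by its leading term. So these functions generically span a space of dimension at least
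\[
\rho(R_K(d+1),m/2)\ge\min\Big\{\frac{md}2,\binom{K+d}d\Big\}\ge n.
\]
The first inequality includes the sporadic cases, since they lose only one dimension. Hence some minor of order $n$ of the Jacobian is a nonzero polynomial in $(W,b,X)$. For generic $X$, it is nonzero at points $(W,b)$ arbitrarily close to $(0,\eta\mathbf 1)$, where $\psi$ and $p$ give the same network. The doubling theorem proves the first claim. For the second, every output is the evaluation of a polynomial of degree at most $K$.
\end{proof}

Biases also invalidate the polynomial clause of Theorem 5.4 of \citet{mt}, which states that the image has measure zero if $N_S<n-2m$. Take $\psi(t)=t^3$, $d=5$, $m=10$, and $n=56$. Then $N_S=35<36$, yet the Jacobian in $(W,b)$ has generic rank $\rho(R_3(6),10)=56$. Their bound $n\le m(d+2)$ is unaffected.

\section{Conclusion}
\label{sec:conclusion}

We determined the generic rank of $B^T\odot\phi(AB^T)$ for every polynomial $\phi$. Counting gives the right answer except for two quadratic families and four sporadic monomial cases, and adding any second nonconstant term to the activation removes a sporadic deficiency. We leave two questions open. For quadratic activations, the rank is in general too small for doubling to give the bound $md\ge2n$, and we have not decided whether that bound holds for another reason. We have also not determined the rank with respect to all of $(W,b,v)$.

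\begin{thebibliography}{99}

\bibitem[Alexander and Hirschowitz(1992)]{ah92}
J. Alexander and A. Hirschowitz. Un lemme d'Horace diff\'erentiel: application aux singularit\'es hyperquartiques de $\mathbf P^5$. \emph{J. Algebraic Geom.} 1:411--426, 1992.

\bibitem[Alexander and Hirschowitz(1995)]{ah}
J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. \emph{J. Algebraic Geom.} 4:201--222, 1995.

\bibitem[Brambilla and Ottaviani(2008)]{bo08}
M. C. Brambilla and G. Ottaviani. On the Alexander-Hirschowitz theorem. \emph{J. Pure Appl. Algebra} 212:1229--1251, 2008.

\bibitem[Brambilla and Ottaviani(2011)]{bo11}
M. C. Brambilla and G. Ottaviani. On partial polynomial interpolation. \emph{Linear Algebra Appl.} 435:1415--1445, 2011.

\bibitem[Comon et~al.(2017)]{cqu}
P. Comon, Y. Qi, and K. Usevich. Identifiability of an X-rank decomposition of polynomial maps. \emph{SIAM J. Appl. Algebra Geom.} 1:388--414, 2017.

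\bibitem[Draisma(2008)]{draisma}
J. Draisma. A tropical approach to secant dimensions. \emph{J. Pure Appl. Algebra} 212:349--363, 2008.

\bibitem[Graziani(2026)]{graziani}
G. Graziani. Exceptional singularities in polynomial neural networks. arXiv:2606.18440, 2026.

\bibitem[Kileel et~al.(2019)]{ktb}
J. Kileel, M. Trager, and J. Bruna. On the expressive power of deep polynomial neural networks. \emph{NeurIPS}, 2019.

\bibitem[Kohn et~al.(2026)]{kohn}
K. Kohn, G. L. Marchetti, F. Shabir, V. Shahverdi, and W. Wang. Singular learning and Occam's razor in deep monomial networks. arXiv:2606.28464, 2026.

\bibitem[Madden and Thrampoulidis(2023)]{mt}
L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.

\bibitem[Montanari and Zhong(2022)]{mz}
A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. \emph{Ann. Statist.} 50:2816--2847, 2022.

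\bibitem[Shahverdi et~al.(2025)]{smk}
V. Shahverdi, G. L. Marchetti, and K. Kohn. Learning on a razor's edge: the singularity bias of polynomial neural networks. Preprint, 2025.

\bibitem[Zhang et~al.(2021)]{zhang}
J. Zhang, Y. Zhang, M. Hong, R. Sun, and Z.-Q. Luo. When expressivity meets trainability: fewer than $n$ neurons can work. \emph{NeurIPS}, 2021.

\end{thebibliography}

\end{document}
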